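# The Deciding Power of Minimum Model Semantics for Higher-order Logic Programming with Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the minimum model semantics of Charalambidis, Ésik and Rondogiannis, a query to a higher-order logic program is true, false or undefined, with a value drawn from a chain of $\kappa$ levels. We ask which problems a program can *decide*, by answering true on the positive instances and false on the negative ones. For every limit ordinal $\kappa$, we show that quantifiers over predicates can be eliminated so that all true and false answers are kept, although undefined answers may become defined. With auxiliary function symbols the program can even be made first-order. Hence only hyperarithmetical problems can be decided. On string inputs, function-free programs of order $k$ decide exactly $(k-1)$-EXPTIME. For $\kappa=\omega$, two languages are the true and the false instances of such a program if and only if both are recursively enumerable and a language in $(k-1)$-EXPTIME separates them. We also show that the semantics never contradicts the three-valued semantics of Charalambidis, Rondogiannis and Symeonidou.

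## 1 Introduction

Charalambidis, Ésik and Rondogiannis (2014), cited below as CER, proved that every higher-order logic program with negation has a minimum model. Their logic has true values $T_\alpha$ and false values $F_\alpha$ for all $\alpha$ below an ordinal $\kappa$, together with an undefined value $0$. Their language can quantify over predicates of any type. For example, the following program searches for one side `S` of a bipartition of a graph:

```
bipartite :- not clash(S).
clash(S)  :- edge(X,Y), S(X), S(Y).
clash(S)  :- edge(X,Y), not S(X), not S(Y).
```

On a bipartite graph, `bipartite` is true. On a triangle it is undefined, because one candidate for `S` is the relation with constant value $0$. The program recognizes the property but does not decide it.

In this case we can write a better program, one that looks for odd cycles. In general the situation is unclear. Predicate quantifiers can be nested with negation and recursion, and they range over infinite domains even when the Herbrand universe is finite. We therefore ask: *which pairs of sets can be the true and the false instances of a program?*

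The known expressiveness results concern other settings. Negation-free $k$-order Datalog captures $(k-1)$-EXPTIME on strings (Charalambidis et al. 2019). Charalambidis et al. (2025) obtain the same classes with negation, for $k\ge2$ and on unordered databases, and eliminate existential predicate variables by enumerating relations. Linear programs are studied by Charalambidis et al. (2026). These results on negation use the semantics of Bogaerts et al. (2024), in which variables range over classical relations, so that a finite universe gives finite domains. To our knowledge, our question has not been considered for the semantics of CER.

Throughout, $\kappa$ is a limit ordinal, so that negation is defined at every value. Our contributions are the following:

- We remove all predicate quantifiers from a program, preserving its order and every true or false answer (Theorem 1). The universe may be infinite.
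- We show that all true and false answers of a higher-order program are also given by a first-order program with auxiliary function symbols (Theorem 4). Thus, when function symbols are available, higher types add no deciding power.
- For function-free programs on strings, we determine the deciding power at every order. For $\kappa=\omega$ we determine exactly the possible pairs of true and false instances (Theorem 5). Each of the two sets can be undecidable, yet they can always be separated in elementary time.
- We contribute to two comparisons proposed in later work. For programs without predicate quantifiers, the semantics agrees on ground atoms with that of Rondogiannis and Symeonidou (2018) (Theorem 3). For arbitrary programs, it never contradicts that of Charalambidis et al. (2018) (Theorem 6).

Section 2 explains the construction informally, and the later sections state the results. The proofs are collected in the appendices.

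## 2 An Intuitive Overview of the Construction

Predicate quantifiers are sensitive to the levels of truth values. Consider the clause

$$\mathtt{apart}\leftarrow\lambda P.\lambda Q.\,\exists R\,\big((R\,P)\wedge\sim(R\,Q)\big),$$

where $P$ and $Q$ are propositions. The query $\mathtt{apart}\ \mathsf{true}\ (\sim\mathsf{false})$ is true, since its arguments denote $T_0$ and $T_1$ and some admissible $R$ distinguishes them. This sensitivity lets a program use truth values as unbounded storage. On the other hand, $\mathtt{apart}\ \mathsf{true}\ \mathsf{true}$ is merely undefined. A search can succeed for very complicated reasons, but it can fail only if it fails for the everywhere undefined candidate.

We exploit this asymmetry. Every predicate argument is passed twice, with one copy used in positive positions and the other in negative positions. To eliminate $\exists R$, we make the positive copy of $R$ the full relation and the negative copy the empty one. Every test of $R$ then favors the search.

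If some real candidate succeeds, this inconsistent candidate succeeds too. If the undefined candidate fails, the failure did not rely on any test of $R$, and the inconsistent candidate also fails. So both definite answers survive. In our first example the translated query is true on every graph, which is permitted because the original query is never false.

The main difficulty is recursion. The translation changes the levels at which values are settled, so the two minimum models cannot be compared level by level. Section 4 supplies induction principles that avoid such a comparison.

Several ingredients have precedents. Replacing an existential variable by the full relation is a familiar device for negation-free programs. Separating positive from negative occurrences underlies the alternating fixpoint (Van Gelder 1993) and approximation fixpoint theory (Denecker et al. 2000). Lozes (2015) duplicates arguments to eliminate negation in higher-order fixpoint logic. Charalambidis et al. (2018) use monotone-antimonotone functions on consistent pairs of relations. Our argument depends on admitting inconsistent pairs as arguments.

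## 3 The Language $\mathcal H$ and its Minimum Model Semantics

We recall the definitions of CER. Predicate types and argument types are given by

$$\pi::=o\mid\rho\to\pi,\qquad \rho::=\iota\mid\pi .$$

Expressions are built from first-order terms, predicate constants and variables, $\mathsf{true}$, $\mathsf{false}$ and equations $t\approx t'$ between terms. They are closed under application, under abstraction with a body of predicate type, and under $\wedge$ and $\vee$ at every predicate type. If $E:o$, then $\sim E$ and $\exists_\rho Z\,E$ are also expressions of type $o$.

A *program* $\mathsf P$ is a finite set of clauses $p\leftarrow B$, where $B$ is a closed expression of the same type as the constant $p$. We regard its finite signature as part of the program, and write $D$ for its nonempty Herbrand universe. Prolog-style clauses abbreviate such clauses in the usual way. A *query* is a closed expression of type $o$ over the signature. A program or expression is *$\exists_\pi$-free* if it quantifies only over individuals.

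The *order* of a type is defined by $\mathrm{ord}(\iota)=0$, $\mathrm{ord}(o)=1$ and $\mathrm{ord}(\rho\to\pi)=\max\{\mathrm{ord}(\rho)+1,\mathrm{ord}(\pi)\}$. A program has order $k$ if its predicate constants have order at most $k$. We do not restrict the types of bound variables.

The truth values form the complete chain $V$:

$$F_0<F_1<\dots<F_\alpha<\dots<0<\dots<T_\alpha<\dots<T_1<T_0\qquad(\alpha<\kappa).$$

The *level* of $T_\alpha$ and $F_\alpha$ is $\alpha$, and that of $0$ is $\infty$. Let $[x]_{\le\alpha}$ be $x$ if its level is at most $\alpha$, and $0$ otherwise. Define $[x]_{<\alpha}$ similarly. The preorders of CER can then be written as

$$x\sqsubseteq_\alpha y\quad\text{iff}\quad[x]_{<\alpha}=[y]_{<\alpha}\ \text{ and }\ [x]_{\le\alpha}\le[y]_{\le\alpha}.$$

These truncations, and the relations $\le$ and $\sqsubseteq_\alpha$, extend pointwise to functions. A function is *$\alpha$-monotonic* if it preserves $\sqsubseteq_\alpha$. We call it *admissible* if it is $\alpha$-monotonic for all $\alpha<\kappa$.

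We set $[\![\iota]\!]=D$, $[\![o]\!]=V$ and $[\![\iota\to\pi]\!]=D\to[\![\pi]\!]$. The domain $[\![\pi_1\to\pi_2]\!]$ consists of the admissible functions from $[\![\pi_1]\!]$ to $[\![\pi_2]\!]$. An *interpretation* $I$ assigns an element of $[\![\pi]\!]$ to each constant $p:\pi$. We also view $I$ as a $V$-valued function on *entries* $(p,\vec d)$, where $\vec d$ is a full list of arguments for $p$.

The value $[\![E]\!]_s(I)$ in a state $s$ is defined as follows. Application and abstraction are standard. Equations, $\mathsf{true}$ and $\mathsf{false}$ take the values $T_0$ and $F_0$. Conjunction and disjunction are pointwise meet and join, and $\exists_\rho$ is the join over $[\![\rho]\!]$. Finally,

$$\sim F_\alpha=T_{\alpha+1},\qquad\sim T_\alpha=F_{\alpha+1},\qquad\sim0=0.$$

Let $T_{\mathsf P}(I)(p)$ be the join of $[\![B]\!](I)$ over the clauses $p\leftarrow B$. Then $I$ is a *model* if $T_{\mathsf P}(I)\le I$. The partial order $I\sqsubseteq J$ holds if $I=J$ or if, for some $\alpha$, we have $I\sqsubseteq_\alpha J$ and $J\not\sqsubseteq_\alpha I$. We use two facts from CER.

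**(F1)** The value $[\![E]\!]_s(I)$ is admissible as a function of $I$ and of the values of the predicate variables. The operator $T_{\mathsf P}$ is admissible. (Lemmas 5 and 7 and the proof of Lemma 3 there.)

**(F2)** There is a $\sqsubseteq$-least model $M_{\mathsf P}$, and it is a fixed point of $T_{\mathsf P}$. (Theorems 2 and 3 there.)

Both facts also hold for infinite propositional normal programs (Rondogiannis and Wadge 2005; Ésik and Rondogiannis 2015).

A query is *true*, *false* or *undefined* according as its value in $M_{\mathsf P}$ is above, below or equal to $0$.

**Definition 1.** For $x,y\in V$, write $x\preceq y$ if $y\wedge0\le x\le y\vee0$.

Thus $x\preceq y$ means that either $x=0$, or $y$ has the same sign as $x$ and no greater level.

## 4 Three Induction Principles for the Minimum Model

Fix a program $\mathsf P$, and write $T=T_{\mathsf P}$ and $M=M_{\mathsf P}$. The first principle is implicit in the stagewise construction of $M$.

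**Lemma 1.** *If an interpretation $I$ satisfies $[I]_{<\alpha}=[M]_{<\alpha}$ and $T(I)\sqsubseteq_\alpha I$, then $M\sqsubseteq_\alpha I$.*

The other two concern the pointwise order, for which $T$ need not be monotone. Lemma 2 is an infinite-valued form of reasoning by unfounded sets (Van Gelder et al. 1991).

**Lemma 2.** *If an interpretation $U$ satisfies $T(M\wedge U)\le U$, then $M\le U$.*

**Lemma 3.** *Let $\ell\le0\le h$ be arbitrary functions from entries to $V$. Suppose that, for every interpretation $I$:*

1. *if $\ell\le I\le h$, then $T(I)\le h$;*
2. *if $I\le h$ and $T(I)\wedge0\le I$, then $\ell\le I$.*

*Then $\ell\le M\le h$.*

The bounds in Lemma 3 need not be admissible. This allows us to take them from the model of a different program, over different domains.

## 5 Eliminating Predicate Quantifiers

We translate types by

$$o^\circ=o,\qquad(\iota\to\pi)^\circ=\iota\to\pi^\circ,\qquad(\pi_1\to\pi_2)^\circ=\pi_1^\circ\to\pi_1^\circ\to\pi_2^\circ .$$

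Each predicate constant or variable $R:\pi$ receives two copies $R^+,R^-:\pi^\circ$. Let $\epsilon$ range over $\{+,-\}$, and let $\bar\epsilon$ be the opposite sign. At any predicate type, $\top$ and $\bot$ abbreviate $\lambda\vec Z.\mathsf{true}$ and $\lambda\vec Z.\mathsf{false}$.

**Definition 2.** The translation $E^\epsilon$ leaves terms, equations, $\mathsf{true}$ and $\mathsf{false}$ unchanged. It sends a predicate constant or variable to its $\epsilon$-copy. It commutes with $\wedge$, $\vee$, $\exists_\iota$, application to a term and abstraction over an individual. For $E_2$ and $R$ of predicate type, the remaining cases are

$$\begin{aligned}
(E_1\,E_2)^\epsilon&=E_1^\epsilon\,E_2^\epsilon\,E_2^{\bar\epsilon},&
(\lambda R.E)^\epsilon&=\lambda R^\epsilon.\lambda R^{\bar\epsilon}.E^\epsilon,\\
(\sim E)^\epsilon&=\ \sim E^{\bar\epsilon},&
(\exists R\,E)^\epsilon&=E^\epsilon[R^\epsilon/\top,\ R^{\bar\epsilon}/\bot].
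\end{aligned}$$

The program $\mathsf P^\circ$ has the clauses $p^+\leftarrow B^+$ and $p^-\leftarrow B^-$ for each clause $p\leftarrow B$ of $\mathsf P$.

The program $\mathsf P^\circ$ is $\exists_\pi$-free and has the same order and universe as $\mathsf P$.

**Theorem 1 (Elimination Theorem).** *For every program $\mathsf P$ and query $E$,*

$$[\![E]\!](M_{\mathsf P})\preceq[\![E^+]\!](M_{\mathsf P^\circ}).$$

The translated program also has a two-valued reading, independent of $\kappa$. Put $\mathbb B_o=\{F_0,T_0\}$ and $\mathbb B_{\iota\to\pi}=D\to\mathbb B_\pi$. Let $\mathbb B_{\pi_1\to\pi_2}$ consist of the functions $\mathbb B_{\pi_1}\to\mathbb B_{\pi_1}\to\mathbb B_{\pi_2}$ that are monotone in the first argument and antitone in the second. These are complete lattices under pointwise operations. In the *Boolean reading*, both copies of a symbol of type $\pi$ take values in $\mathbb B_\pi$, and $\sim$ is classical negation.

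**Lemma 4.** *For $E:\pi$, the Boolean value of $E^\epsilon$ lies in $\mathbb B_\pi$. It is monotone in the symbols marked $\epsilon$ and antitone in those marked $\bar\epsilon$.*

Let $\Phi(J,J')(p)$ be the join of the values of $B^+$ over the clauses $p\leftarrow B$, where each $q^+$ denotes $J(q)$ and each $q^-$ denotes $J'(q)$. By Lemma 4, the operator $\Gamma(J')=\mathrm{lfp}\,\Phi(\cdot,J')$ is well defined and antitone. Following the alternating fixpoint construction, put

$$W^+=\mathrm{lfp}(\Gamma^2),\qquad W^-=\Gamma(W^+).$$

For a query $E$, let $w^\epsilon(E)$ be the Boolean value of $E^\epsilon$ at $(W^+,W^-)$.

**Theorem 2 (Separation Theorem).** *If $E$ is true, then $w^+(E)=w^-(E)=T_0$. If $E$ is false, then $w^+(E)=w^-(E)=F_0$.*

So levels can affect whether an answer is given, but cannot reverse it.

**Corollary 1.** *Fix a program $\mathsf P$.*

1. *No query is true for one limit ordinal $\kappa$ and false for another.*
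2. *Let $E:(\iota^n\to o)\to o$ be closed, and suppose that $d,d'\in[\![\iota^n\to o]\!]$ have opposite signs at no tuple. Then $[\![E]\!](M_{\mathsf P})$ cannot be true of $d$ and false of $d'$.*

## 6 A Collapse to First-Order Programs

Once predicate quantifiers have been removed, only predicates denoted by expressions matter.

**Definition 3.** For an $\exists_\pi$-free program $\mathsf Q$, the propositional program $\mathrm{Gr}(\mathsf Q)$ has an atom $\langle A\rangle$ for each $\exists_\pi$-free query $A$. Its facts are $\langle\mathsf{true}\rangle$ and $\langle t\approx t\rangle$ for $t\in D$. Its other clauses are all well-typed instances of

$$\begin{array}{ll}
\langle p\,\vec G\rangle\leftarrow\langle B\,\vec G\rangle&\text{for }(p\leftarrow B)\in\mathsf Q,\\
\langle(\lambda Z.E)\,H\,\vec G\rangle\leftarrow\langle E[Z/H]\,\vec G\rangle,\\
\langle(E_1\vee E_2)\,\vec G\rangle\leftarrow\langle E_i\,\vec G\rangle&\text{for }i=1,2,\\
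\langle(E_1\wedge E_2)\,\vec G\rangle\leftarrow\langle E_1\,\vec G\rangle,\langle E_2\,\vec G\rangle,\\
\langle\exists_\iota X\,E\rangle\leftarrow\langle E[X/t]\rangle&\text{for }t\in D,\\
\langle\sim E\rangle\leftarrow\ \sim\langle E\rangle.
\end{array}$$

Call a program *definitional* if its clauses have the form $p\,Z_1\cdots Z_n\leftarrow L_1,\dots,L_m$, where the $Z_i$ are distinct variables that include all predicate variables of the body. Each $L_j$ must be an equation or a possibly negated applicative atom, that is, an atom built by application alone. Following Bezem (1999), Rondogiannis and Symeonidou (2018) interpret such a program by the minimum infinite-valued model of its instantiation with closed applicative expressions.

**Theorem 3.** *If $\mathsf Q$ and the query $A$ are $\exists_\pi$-free, then $[\![A]\!](M_{\mathsf Q})=M_{\mathrm{Gr}(\mathsf Q)}(\langle A\rangle)$. If $\mathsf Q$ is definitional, then every ground applicative atom has the same value in $M_{\mathsf Q}$ as in the semantics of Rondogiannis and Symeonidou.*

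The negation-free, two-valued analogue is due to Charalambidis et al. (2015), who also use a relation between denotations and ground expressions. Combining Theorems 1 and 3 gives the collapse.

**Theorem 4 (Collapse Theorem).** *From a program $\mathsf P$ one can compute a finite first-order normal program $\mathsf P^\flat$ over the numerals, and from a query $E$ a ground atom $E^\flat$, such that for every limit ordinal $\kappa$,*

$$[\![E]\!](M_{\mathsf P})\preceq M_{\mathsf P^\flat}(E^\flat).$$

Say that a program *decides* $A\subseteq\mathbb N$ if there is a computable sequence of queries $E_n$ such that $E_n$ is true for $n\in A$ and false for $n\notin A$.

**Corollary 2.** *The true and the false queries of a program are contained in two disjoint $\Pi^1_1$ sets that do not depend on $\kappa$. Every set decided by a program is hyperarithmetical, and is decided, for the same $\kappa$, by ground atoms of a first-order normal program. For $\kappa=\omega_1$, the decided sets are exactly the hyperarithmetical ones.*

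It is essential here that both answers are required. To see this, read a relational first-order formula as an expression, with $\sim$ for negation and $\sim\exists\sim$ for $\forall$.

**Lemma 5.** *Give the relation symbols of a possibly many-sorted first-order sentence $\varphi$ values in $V$. Let $\mathfrak A$ be the classical structure in which an atom holds exactly when its value is positive.*

1. *If $\varphi$ has a positive value, then $\mathfrak A\models\varphi$. If it has a negative value, then $\mathfrak A\not\models\varphi$.*
2. *If the levels of all atoms have a common finite bound, then the value of $\varphi$ is not $0$.*

**Example 1.** Take the usual definite program for addition and multiplication on the numerals. By Lemma 5, for an arithmetical formula $\theta$ with a set variable $R$, the query $\exists R\,\theta(n,R)$ is true exactly when it holds classically. The true instances can therefore form a $\Sigma^1_1$-complete set. For $\kappa=\omega_1$, the true atoms of a first-order normal program form a $\Pi^1_1$ set. Hence no translation as in Theorem 4 can also preserve undefinedness.

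## 7 The Answers of Higher-Order Datalog

We use the input convention of Charalambidis et al. (2019). A string $u\in\{a,b\}^*$ is represented by a set $\mathcal D_u$ of facts. For example, $ab$ is represented by `input 0 a 1` and `input 1 b end`, and the empty string by `input 0 empty end`.

A *$k$-order Datalog query* is a pair $(\mathsf P,E)$ consisting of a function-free program of order $k$ and a query. The signature includes `input`, `a` and `b`, and $\mathsf P$ has no clauses for `input`. The *true language* of the pair is the set of $u$ for which $E$ is true with respect to $\mathsf P\cup\mathcal D_u$. The *false language* is defined likewise. The pair *decides* $L$ if these languages are $L$ and its complement.

A language $S$ *separates* $L_1$ from $L_2$ if $L_1\subseteq S$ and $L_2\cap S=\emptyset$. We put $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-EXPTIME consists of the languages decidable in time $\exp_j(n^{O(1)})$, so $0$-EXPTIME is PTIME.

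**Lemma 6.** *For $\kappa=\omega$, the true and false languages of every $k$-order Datalog query are recursively enumerable.*

**Lemma 7.** *Let $\kappa=\omega$ and let $L$ be recursively enumerable. There is a query $E_L$, whose only nonlogical constants are* `input`, `a` *and* `b`, *such that every Datalog query $(\mathsf P,E_L)$ has true language $L$.*

The query $E_L$ uses no recursion and quantifies over types of order at most two. Its construction follows the idea of Trakhtenbrot's (1950) theorem, with truth values serving as the elements of a finite structure.

**Theorem 5 (Characterization Theorem).** *Let $k\ge1$.*

1. *For every limit ordinal $\kappa$, the true language of a $k$-order Datalog query is separated from its false language by a language in $(k-1)$-EXPTIME.*
2. *For every limit ordinal $\kappa$, the languages decided by $k$-order Datalog queries are exactly those in $(k-1)$-EXPTIME.*
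3. *For $\kappa=\omega$, two languages $L_1,L_2$ are the true and false languages of some $k$-order Datalog query if and only if both are recursively enumerable and a language in $(k-1)$-EXPTIME separates $L_1$ from $L_2$.*

For instance, when $\kappa=\omega$ a function-free program can be true on exactly the halting Turing machines. Yet no function-free program decides a recursive language of non-elementary complexity.

## 8 The Three-Valued Semantics and Wadge's Paradox

Charalambidis et al. (2018) give the same language a three-valued well-founded semantics based on Fitting-monotonic functions. They observe that it often behaves differently from the semantics of CER, and propose investigating the connection. The Boolean reading bounds both semantics.

**Theorem 6.** *For every program and every limit ordinal $\kappa$, no query is true under one of these two semantics and false under the other.*

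This does not extend to semantics in which quantifiers range over classical relations. There the query $\mathtt{apart}\ \mathsf{true}\ (\sim\mathsf{false})$ of Section 2 is false.

Our last application concerns facts such as `phi(p)`, where `p` is a predicate constant. Wadge (1991) showed that they lead to a paradox. CER resolve it by reading the fact as $\mathtt{phi}\leftarrow\lambda Q.\,\mathtt{equal}\ Q\ \mathtt p$. Here `equal` is mutual inclusion, and inclusion of $P$ in $Q$ is $\sim\exists Z\,((P\,Z)\wedge\sim(Q\,Z))$. They propose this reading at all types.

**Example 2.** Let $\mathtt p\leftarrow\lambda R.\,R\,\mathtt a$, of type $(\iota\to o)\to o$. Inclusion of `p` in itself is $\sim\exists R\,((R\,\mathtt a)\wedge\sim(R\,\mathtt a))$, which has value $0$. The asserted fact `phi(p)` is therefore undefined.

No other definition of equality gives such facts their classical meaning in general. If `p` is the empty predicate of this type, `phi` should test for emptiness, and this is impossible.

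**Corollary 3.** *For no limit ordinal $\kappa$ is there a program with a constant* `phi` *such that, for every arithmetical formula $\theta(R)$ whose only free variable is the set variable $R$, the query $\mathtt{phi}\,(\lambda R.\theta)$ is true if no set satisfies $\theta$ and false otherwise.*

## 9 Future Work

Our translation duplicates arguments and can increase the size of a program exponentially. A more economical version would be useful for implementations. It would also be interesting to extend Theorem 5 from strings to unordered databases. Finally, Lemma 7 quantifies over predicates whose arguments are truth values. We leave open whether truth is decidable for function-free programs that quantify only over individuals and relations between individuals.

## References

Bezem, M. 1999. Extensionality of simply typed logic programs. In *ICLP*, 395–410.

Blair, H. A., Marek, V. W., and Schlipf, J. S. 1995. The expressiveness of locally stratified programs. *Annals of Mathematics and Artificial Intelligence* 15.

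Bogaerts, B., Charalambidis, A., Chatziagapis, G., Kostopoulos, B., Pollaci, S., and Rondogiannis, P. 2024. The stable model semantics for higher-order logic programming. arXiv:2408.10563.

Charalambidis, A., Ésik, Z., and Rondogiannis, P. 2014. Minimum model semantics for extensional higher-order logic programming with negation. arXiv:1405.3792.

Charalambidis, A., Kostopoulos, B., Nomikos, C., and Rondogiannis, P. 2025. The power of negation in higher-order Datalog. arXiv:2507.20251.

Charalambidis, A., Kostopoulos, B., and Rondogiannis, P. 2026. From time to space: The impact of linearity in higher-order Datalog. arXiv:2606.02394.

Charalambidis, A., Nomikos, C., and Rondogiannis, P. 2019. The expressive power of higher-order Datalog. arXiv:1907.09820.

Charalambidis, A., Rondogiannis, P., and Symeonidou, I. 2015. Equivalence of two fixed-point semantics for definitional higher-order logic programs. arXiv:1509.03013.

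Charalambidis, A., Rondogiannis, P., and Symeonidou, I. 2018. Approximation fixpoint theory and the well-founded semantics of higher-order logic programs. arXiv:1804.08335.

Denecker, M., Marek, V. W., and Truszczyński, M. 2000. Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning. In *Logic-Based Artificial Intelligence*. Kluwer.

Ésik, Z. and Rondogiannis, P. 2015. A fixed point theorem for non-monotonic functions. *Theoretical Computer Science* 574.

Fagin, R. 1974. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*. AMS.

Lloyd, J. W. 1987. *Foundations of Logic Programming*, 2nd ed. Springer.

Lozes, É. 2015. A type-directed negation elimination. In *FICS*.

Rondogiannis, P. and Symeonidou, I. 2018. Extensional semantics for higher-order logic programs with negation. *Logical Methods in Computer Science* 14. arXiv:1701.08622.

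Rondogiannis, P. and Wadge, W. W. 2005. Minimum model semantics for logic programs with negation-as-failure. *ACM Transactions on Computational Logic* 6.

Schlipf, J. S. 1995. The expressive powers of the logic programming semantics. *Journal of Computer and System Sciences* 51.

Trakhtenbrot, B. A. 1950. The impossibility of an algorithm for the decision problem on finite classes. *Doklady Akademii Nauk SSSR* 70.

Van Gelder, A. 1993. The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences* 47.

Van Gelder, A., Ross, K. A., and Schlipf, J. S. 1991. The well-founded semantics for general logic programs. *Journal of the ACM* 38.

Wadge, W. W. 1991. Higher-order Horn logic programming. In *International Symposium on Logic Programming*.

## Appendix A Proofs of Lemmas 1, 2 and 3

We begin with three observations.

**(A1)** Negation and arbitrary joins and meets are admissible operations on $V$. For negation, $[\sim x]_{\le\alpha}$ depends only on $[x]_{<\alpha}$. Joins and meets commute with every $[\cdot]_{\le\beta}$, and $[x]_{<\alpha}$ is determined by the values $[x]_{\le\beta}$ for $\beta<\alpha$.

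The operation that replaces every value of level at least $\gamma$ by one fixed such value is also admissible. For $\beta<\gamma$ it leaves $[\cdot]_{\le\beta}$ unchanged, and for $\beta\ge\gamma$ it identifies any two $\sqsubseteq_\beta$-related values. This covers both truncations. Predicate domains contain the constant functions and are closed under pointwise application of all these operations.

**(A2)** If $f$ is admissible, then $[f(x)]_{\le\alpha}$ depends only on $[x]_{\le\alpha}$, because equality of these truncations is the equivalence induced by $\sqsubseteq_\alpha$. Consequently, $[f(x)]_{<\alpha}$ depends only on $[x]_{<\alpha}$.

**(A3)** If $J$ is a model and $[J]_{<\alpha}=[M]_{<\alpha}$, then $M\sqsubseteq_\alpha J$. Indeed, $M\sqsubseteq J$, and a strict comparison can occur only at a level $\beta\ge\alpha$.

*Proof of Lemma 1.* Let $r$ replace every value of level greater than $\alpha$ by $T_{\alpha+1}$. This map is monotone and satisfies $x\le r(x)=r([x]_{\le\alpha})$. By (A1), $J=r(I)$ is an interpretation. By (A2),

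$$[T(J)]_{\le\alpha}=[T(I)]_{\le\alpha}\le[I]_{\le\alpha}.$$

Applying $r$ gives $T(J)\le J$, so $M\sqsubseteq_\alpha J$ by (A3). Since $[J]_{\le\alpha}=[I]_{\le\alpha}$, we obtain $M\sqsubseteq_\alpha I$. ∎

*Proof of Lemma 2.* Put $I=M\wedge U$ and suppose $I\ne M$. Let $\alpha$ be least with $[I]_{\le\alpha}\ne[M]_{\le\alpha}$. Since $I\le M$, we have $I\sqsubseteq_\alpha M$, and so $T(I)\sqsubseteq_\alpha M$. The hypothesis and (A1) give

$$T(I)=T(I)\wedge U\sqsubseteq_\alpha M\wedge U=I.$$

By Lemma 1, $M\sqsubseteq_\alpha I$. This contradicts the choice of $\alpha$. ∎

*Proof of Lemma 3.* It suffices to prove $\ell\le[M]_{\le\alpha}\le h$ for all $\alpha$. We use induction on $\alpha$. The induction hypothesis and $\ell\le0\le h$ give $\ell\le[M]_{<\alpha}\le h$.

Let $\mathcal Y$ be the set of interpretations $I\le h$ with $[I]_{<\alpha}=[M]_{<\alpha}$. It contains $[M]_{<\alpha}$. By (A1) and (A2), its join $Y$ belongs to $\mathcal Y$. Moreover, $\ell\le[M]_{<\alpha}\le Y$.

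Condition 1 gives $T(Y)\le h$, and (A2) gives $[T(Y)]_{<\alpha}=[M]_{<\alpha}$. Hence $T(Y)\in\mathcal Y$, so $T(Y)\le Y$. By (A3),

$$[M]_{\le\alpha}\le[Y]_{\le\alpha}\le Y\vee0\le h.$$

Now put $I=[M]_{\le\alpha}$. By (A2), $I=[T(I)]_{\le\alpha}\ge T(I)\wedge0$. Condition 2 yields $\ell\le I$. ∎

## Appendix B Proofs of Lemma 4, Theorems 1 and 2, and Corollary 1

*Proof of Lemma 4.* We use induction on $E$, for both signs together. Increase the $\epsilon$-symbols and decrease the $\bar\epsilon$-symbols.

In an application, $E_1^\epsilon$ and $E_2^\epsilon$ increase and $E_2^{\bar\epsilon}$ decreases, so $E_1^\epsilon E_2^\epsilon E_2^{\bar\epsilon}$ increases. In a negation, $E^{\bar\epsilon}$ decreases, so $\sim E^{\bar\epsilon}$ increases. For an abstraction, the induction hypothesis gives exactly the variances in $R^\epsilon$ and $R^{\bar\epsilon}$ required by $\mathbb B_{\pi_1\to\pi_2}$. A predicate quantifier fixes two variables at constant functions. The remaining cases are pointwise. ∎

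We now treat the two readings of $\mathsf P^\circ$ together.

- In the infinite-valued reading, let $K_\pi=[\![\pi^\circ]\!]$, and let $(N^+,N^-)$ be $M_{\mathsf P^\circ}$, split according to the marks on the constants.
- In the Boolean reading, let $K_\pi=\mathbb B_\pi$ and $(N^+,N^-)=(W^+,W^-)$.

Let $\mathcal K=\prod_{p:\pi}K_\pi$, and define $\Phi:\mathcal K^2\to\mathcal K$ in either reading as in Section 5. The expression $B^-$ is $B^+$ with all marks exchanged. The consequence operator of $\mathsf P^\circ$ therefore sends $(J,J')$ to $(\Phi(J,J'),\Phi(J',J))$. In both readings,

$$\Phi(N^+,N^-)=N^+,\tag{1}$$

and, for every $U\in\mathcal K$,

$$\Phi(N^-\wedge U,\,N^+)\le U\quad\Longrightarrow\quad N^-\le U.\tag{2}$$

In the infinite-valued reading, (1) follows from (F2), and (2) is Lemma 2 for $\mathsf P^\circ$ and the interpretation $(\top,U)$. In the Boolean reading, (1) follows from $W^+=\Gamma(W^-)$. The hypothesis of (2), together with monotonicity, makes $W^-\wedge U$ a pre-fixed point of $\Phi(\cdot,W^+)$, whose least pre-fixed point is $W^-$.

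Define a logical relation $\mathcal R_\pi(d;e,e')$, for $d\in[\![\pi]\!]$ and $e,e'\in K_\pi$, as follows:

- $\mathcal R_o(d;e,e')$ iff $e'\wedge0\le d\le e\vee0$;
- $\mathcal R_{\iota\to\pi}(d;e,e')$ iff $\mathcal R_\pi(d\,t;\,e\,t,\,e'\,t)$ for all $t\in D$;
- $\mathcal R_{\pi_1\to\pi_2}(d;e,e')$ iff $\mathcal R_{\pi_2}(d\,x;\,e\,y\,y',\,e'\,y'\,y)$ whenever $\mathcal R_{\pi_1}(x;y,y')$.

We extend $\mathcal R$ to interpretations constant by constant. It is closed under componentwise binary meets and arbitrary joins, because $V$ is distributive and satisfies

$$\Big(\bigvee_ix_i\Big)\wedge0=\bigvee_i(x_i\wedge0).\tag{3}$$

**Lemma 8.** *Suppose that the value of each predicate constant and free predicate variable is $\mathcal R$-related to the values of its $+$ and $-$ copies. Suppose also that individual variables have the same values on both sides. Then, for every $E:\pi$, the values of $E$, $E^+$ and $E^-$ satisfy $\mathcal R_\pi$.*

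*Proof.* We use induction on $E$. Symbols, equations and truth constants are immediate. Application follows from the definition of $\mathcal R$. Conjunction, disjunction and $\exists_\iota$ follow from the closure properties.

*Abstraction.* Let $\mathcal R(x;y,y')$. Applying $(\lambda R.E)^+$ to $y,y'$ and applying $(\lambda R.E)^-$ to $y',y$ both assign $y$ to $R^+$ and $y'$ to $R^-$. So the induction hypothesis applies with $x$ assigned to $R$. Abstraction over an individual is pointwise.

*Negation.* Suppose $e'\wedge0\le d\le e\vee0$. Since $\sim$ is antitone and fixes $0$,

$$(\sim e)\wedge0\ \le\ \sim d\ \le\ (\sim e')\vee0.$$

This is the required relation in the infinite-valued reading. In the Boolean reading, using classical negation in the two bounds only weakens them.

*Predicate quantification.* Let $v_d$ be the value of $E$ when $R$ denotes $d$. Let $e$ and $e'$ be the values of $(\exists R\,E)^+$ and $(\exists R\,E)^-$. Every $d$ satisfies $\mathcal R(d;\top,\bot)$, so the induction hypothesis gives $v_d\le e\vee0$ for every $d$. The function $\mathbf0$ with constant value $0$ satisfies $\mathcal R(\mathbf0;\bot,\top)$, so the induction hypothesis also gives $e'\wedge0\le v_{\mathbf0}$. Therefore

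$$e'\wedge0\le\bigvee_dv_d\le e\vee0.\qquad∎$$

Taking joins over clause bodies, we obtain

$$\mathcal R(I;J,J')\quad\Longrightarrow\quad\mathcal R\big(T_{\mathsf P}(I);\,\Phi(J,J'),\,\Phi(J',J)\big).\tag{4}$$

**Lemma 9.** *In both readings, $\mathcal R(M_{\mathsf P};N^+,N^-)$.*

*Proof.* Given an entry $a=(p,\vec d)$, choose for each predicate argument $d_i$ a pair with $\mathcal R(d_i;e_i,e_i')$. Form $b$ by replacing each such $d_i$ by $e_i,e_i'$, and form $b'$ by replacing it by $e_i',e_i$. Call $(a,b,b')$ a *matching triple*.

Unfolding the definition, $\mathcal R(I;J,J')$ is the conjunction of two conditions, each required for all matching triples:

$$\mathrm{Up}(I,J):\ I(a)\le J(b)\vee0,\qquad\quad\mathrm{Low}(I,J'):\ J'(b')\wedge0\le I(a).$$

With $(a,b,b')$ ranging over the matching triples that begin with $a$, put

$$h(a)=\bigwedge\big(N^+(b)\vee0\big),\qquad\ell(a)=\bigvee\big(N^-(b')\wedge0\big).$$

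Then $\ell\le0\le h$. Also, $\mathrm{Up}(I,N^+)$ means $I\le h$, and $\mathrm{Low}(I,N^-)$ means $\ell\le I$. It remains to verify the two conditions of Lemma 3.

Condition 1 follows from (4) and (1).

For condition 2, assume $I\le h$ and $T_{\mathsf P}(I)\wedge0\le I$. Let

$$U=\bigvee\{J\in\mathcal K:\mathrm{Low}(I,J)\}.$$

By (3), $\mathrm{Low}(I,J)$ holds exactly when $J\le U$. Hence $\mathcal R(I;N^+,N^-\wedge U)$. Put $J=\Phi(N^-\wedge U,N^+)$. By (4), every matching triple satisfies

$$J(b')\wedge0\le T_{\mathsf P}(I)(a)\wedge0\le I(a).$$

Thus $J\le U$, and (2) gives $N^-\le U$. So $\mathrm{Low}(I,N^-)$ holds, that is, $\ell\le I$. ∎

*Proof of Theorem 1.* Exchanging all marks maps $\mathsf P^\circ$ to itself. Its minimum model is unique, so $N^+=N^-$ in the infinite-valued reading. The closed expressions $E^+$ and $E^-$ therefore have a common value $y$. Lemmas 8 and 9 give $y\wedge0\le[\![E]\!](M_{\mathsf P})\le y\vee0$. ∎

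*Proof of Theorem 2.* The element $W^-$ is a fixed point of $\Gamma^2$, so $W^+\le W^-$. The value $w^-(E)$ equals the value of $E^+$ at $(W^-,W^+)$. Hence $w^+(E)\le w^-(E)$ by Lemma 4. Lemmas 8 and 9 give

$$w^-(E)\wedge0\le[\![E]\!](M_{\mathsf P})\le w^+(E)\vee0.$$

If $E$ is true, then $w^+(E)=T_0$, and so $w^-(E)=T_0$. If $E$ is false, then $w^-(E)=F_0$, and so $w^+(E)=F_0$. ∎

*Proof of Corollary 1.* Part 1 holds because $w^+(E)$ does not depend on $\kappa$.

For part 2, choose an $\{F_0,T_0\}$-valued relation $c$ with $d\preceq c$ and $d'\preceq c$ pointwise. Then $\mathcal R(d;c,c)$ and $\mathcal R(d';c,c)$. As in the proof of Theorem 1, $E^+$ and $E^-$ have a common value $g$ in $M_{\mathsf P^\circ}$. Both $[\![E]\!](M_{\mathsf P})\,d$ and $[\![E]\!](M_{\mathsf P})\,d'$ are therefore $\preceq g\,c\,c$, so they cannot have opposite signs. ∎

## Appendix C Proofs of Theorems 3 and 4, Corollary 2 and Lemma 5

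*Proof of Theorem 3.* All expressions in this proof are $\exists_\pi$-free, and we omit the brackets around atoms. Put $M=M_{\mathsf Q}$, $N=M_{\mathrm{Gr}(\mathsf Q)}$ and $S(A)=[\![A]\!](M)$.

The semantic rules and the usual substitution lemma show that $S$ is a model of $\mathrm{Gr}(\mathsf Q)$. Hence $N\sqsubseteq S$. If $N\ne S$, there is an $\alpha$ with $N\sqsubseteq_\alpha S$ and $S\not\sqsubseteq_\alpha N$. In particular, $[N]_{<\alpha}=[S]_{<\alpha}$. We derive a contradiction by showing $S\sqsubseteq_\alpha N$.

Define a relation $d\lhd G$ between denotations and closed expressions by induction on types. At type $\iota$ it is equality. At a predicate type it means:

- (a) $[d]_{<\alpha}=\big[[\![G]\!](M)\big]_{<\alpha}$;
- (b) $d\,\vec e\sqsubseteq_\alpha N(G\,\vec H)$ for all full argument lists with $e_i\lhd H_i$.

By (A2), $d\lhd G$ and $e\lhd H$ imply $d\,e\lhd G\,H$. Let $\mathcal Y$ be the set of interpretations $I$ with $I(p)\lhd p$ for all $p$.

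*Claim.* Let $I\in\mathcal Y$, and let $\sigma$ be a closing substitution with $s(Z)\lhd\sigma(Z)$ for all free variables $Z$ of $E$. Then $[\![E]\!]_s(I)\lhd E\sigma$.

Terms are immediate. At predicate types, (a) follows from (F1), (A2) and the substitution lemma. For (b) we use induction on $E$, together with the fact that $N$ is a fixed point. Symbols are covered by the assumptions, and application was treated above. For an abstraction, the induction hypothesis gives

$$[\![E]\!]_{s[Z/e]}(I)\,\vec e\ \sqsubseteq_\alpha\ N\big(E(\sigma[Z/H])\,\vec H\big)=N\big(((\lambda Z.E)\sigma)\,H\,\vec H\big).$$

For $\wedge$, $\vee$, $\exists_\iota$ and $\sim$, both sides of (b) are obtained from the values of the components by the same operation on $V$. That operation is $\alpha$-monotonic by (A1). For equations and truth constants the two sides are equal. This proves the claim.

The set $\mathcal Y$ is nonempty. To see this, obtain $I_0$ from $M$ by replacing all values of level at least $\alpha$ by $F_\alpha$. This is an interpretation by (A1), and (a) is clear. If $e_i\lhd H_i$, then

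$$[I_0(p)\,\vec e]_{<\alpha}=[S(p\,\vec H)]_{<\alpha}=[N(p\,\vec H)]_{<\alpha}.$$

Since $I_0(p)\,\vec e$ either has level below $\alpha$ or equals $F_\alpha$, (b) follows.

By (A1) and (A2), the join $Y$ of $\mathcal Y$ belongs to $\mathcal Y$. Apply the claim to the clause bodies. For related arguments this gives

$$T_{\mathsf Q}(Y)(p)\,\vec e=\bigvee_{p\leftarrow B}[\![B]\!](Y)\,\vec e\ \sqsubseteq_\alpha\bigvee_{p\leftarrow B}N(B\,\vec H)=N(p\,\vec H).\tag{5}$$

Together with (A2), this shows $T_{\mathsf Q}(Y)\in\mathcal Y$. So $Y$ is a model, and $M\sqsubseteq_\alpha Y$ by (A3). For every query $A$, (F1) and the claim now give

$$S(A)\sqsubseteq_\alpha[\![A]\!](Y)\sqsubseteq_\alpha N(A).$$

This is the desired contradiction.

For a definitional program, let $N$ be the minimum model of its applicative instantiation, and restrict $S$ and $\lhd$ to applicative expressions. Again $S$ is a model of the ground program. The claim is now needed only for symbols and applications. In (5), both sides become joins, over clauses and values of local individual variables, of meets of literals. Corresponding literals are $\sqsubseteq_\alpha$-related by the claim and (A1). The rest of the proof is unchanged. ∎

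*Proof of Theorem 4.* Number the atoms of $\mathrm{Gr}(\mathsf P^\circ)$ by a computable bijection with the numerals. Its clauses are effectively enumerable and have four shapes:

$$A\leftarrow{},\qquad A\leftarrow B,\qquad A\leftarrow B,C,\qquad A\leftarrow\ \sim B.$$

Every recursively enumerable relation on numerals is effectively definable by a definite program (Lloyd 1987). Take such a program whose predicates `c0`, ..., `c3` list the clauses of the four shapes. Form $\mathsf P^\flat$ by adding:

```
holds(A) :- c0(A).
holds(A) :- c1(A,B), holds(B).
holds(A) :- c2(A,B,C), holds(B), holds(C).
holds(A) :- c3(A,B), not holds(B).
```

Let $K$ interpret `holds` by $N=M_{\mathrm{Gr}(\mathsf P^\circ)}$, and the definite part by its classical least model, with values $T_0$ and $F_0$. Then $K$ is a model. Hence $M_{\mathsf P^\flat}\sqsubseteq K$, and in particular $M_{\mathsf P^\flat}\sqsubseteq_0K$.

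Atoms with value $F_0$ in $K$ therefore have value $F_0$ in $M_{\mathsf P^\flat}$. Derivable atoms of the definite part have value $T_0$ in every model. So the two interpretations agree on the definite part.

It follows that the `holds` part of $M_{\mathsf P^\flat}$ is a model of $\mathrm{Gr}(\mathsf P^\circ)$ that is $\sqsubseteq N$, and hence equals $N$. Let $E^\flat$ be `holds` applied to the number of $\langle E^+\rangle$. Theorems 1 and 3 give the result. ∎

*Proof of Corollary 2.* For a first-order normal program, $(W^+,W^-)$ is the alternating fixpoint. Thus $W^+$ consists of the true atoms of the well-founded model, and $W^-$ of its non-false atoms (Van Gelder 1993).

Apply Theorem 4 to $\mathsf P$, and then Theorem 2 to $\mathsf P^\flat$. If $E$ is true, then $E^\flat$ is true in the well-founded model of $\mathsf P^\flat$, and likewise for false. The true and the false atoms of the well-founded model of a finite normal program form $\Pi^1_1$ sets (Schlipf 1995). This proves the first assertion.

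A decided set and its complement are therefore both $\Pi^1_1$, so the set is hyperarithmetical. By Theorem 4, it is also decided by the atoms $E_n^\flat$.

Conversely, every hyperarithmetical set is defined by a predicate in the perfect model of a finite locally stratified program (Blair et al. 1995). That model is the total well-founded model of the program (Van Gelder et al. 1991). For $\kappa=\omega_1$, the signs in the minimum model give exactly the well-founded model (Rondogiannis and Wadge 2005). ∎

*Proof of Lemma 5.* Part 1 is an induction on formulas, for all assignments. A positive join has a positive member, and a negative join has only negative members. Meets behave dually, and negation exchanges signs.

For part 2, let $m$ bound the levels of the atoms. By induction, a formula with at most $j$ nested negations has a value of level at most $m+j$. The quantifier step holds because there are only finitely many such values, so every join is attained. ∎

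## Appendix D Proofs of Lemmas 6 and 7 and Theorem 5

*Proof of Lemma 6.* Fix an input, so that $D$ is finite, and fix $n<\omega$. Call $x$ *truncated* if $x=[x]_{\le n}$. Individuals count as truncated.

By (A2), a truncated predicate is determined by its table on truncated arguments. Conversely, take a table with truncated arguments and values that is $\beta$-monotonic for all $\beta\le n$. Composing it with truncation of the arguments gives an admissible predicate, because for $\beta>n$ any two $\sqsubseteq_\beta$-related arguments have the same truncation. By induction on types, the truncated elements of each domain form a finite set of tables that can be computed.

The truncation of $[\![E]\!]_s(I)$ can now be computed from the truncations of $s$ and $I$, by recursion on $E$. In particular, a quantifier becomes a finite join over truncated elements, by (F1), (A2) and the fact that $[\cdot]_{\le n}$ commutes with joins.

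Let $M$ and $T$ belong to the program together with its input. We claim that $[M]_{\le n}$ is the $\sqsubseteq$-least truncated solution of $[T(K)]_{\le n}=K$. It is a solution by (A2). Let $K$ be another, and let $\beta\le n$ be least with $[K]_{\le\beta}\ne[M]_{\le\beta}$. Lemma 1 gives $M\sqsubseteq_\beta K$, so $[M]_{\le n}\sqsubseteq K$.

Thus $[M]_{\le n}$ can be found by a finite search, and the truncated value of the query is computable from the input and $n$. Since $\kappa=\omega$, the query is true exactly when this value is positive for some $n$, and false exactly when it is negative for some $n$. ∎

*Proof of Lemma 7.* Fix a Turing machine that accepts $L$. Say that a finite structure $\mathfrak D=(D,\mathtt{input},\mathtt a,\mathtt b)$ *encodes* $u$ if, up to isomorphism and unused elements, it is the structure given by $\mathcal D_u$.

Consider the finite two-sorted structures $(\mathfrak D,C)$, with $C$ a nonempty set, such that $\mathfrak D$ encodes a string accepted within $|C|$ steps. This class is closed under isomorphism and decidable in polynomial time. By Fagin's (1974) theorem, every isomorphism-closed class of finite structures in NP is definable by an existential second-order sentence. Splitting variables and relations by sorts, we obtain such a sentence in two-sorted form.

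Replace equality on the second sort by an additional quantified relation, required to be a congruence. This gives a sentence $\exists\vec R\,\varphi$, with $\varphi$ first-order and without equality on the second sort, such that whenever $\mathfrak D$ encodes $u$,

$$u\in L\quad\text{iff}\quad(\mathfrak D,C)\models\exists\vec R\,\varphi\ \text{ for some finite nonempty }C.\tag{6}$$

Since that equality is absent, the truth of $\varphi$ is unchanged when all relations are pulled back along a surjection onto the second sort.

Let $E_L$ be this sentence read in $\mathcal H$, with type $\iota$ for the first sort and type $o$ for the second. Each $R_i$ then has a type $\rho_1\to\dots\to\rho_m\to o$ with every $\rho_j\in\{\iota,o\}$. By (F2), `input` takes its intended values in $\{F_0,T_0\}$.

Suppose $u\in L$, and take a finite model as in (6). For large enough $n$ there is a surjection $g:V\to C$ such that $g(x)$ depends only on $[x]_{\le n}$. Pull the relations back along $g$, using $T_{n+1}$ for truth and $F_{n+1}$ for falsity.

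These functions are admissible. For $\beta\le n$, all their values are $\sqsubseteq_\beta$-equivalent. For $\beta>n$, they are constant on $\sqsubseteq_\beta$-related arguments. The pulled-back structure satisfies $\varphi$, and all atoms have level at most $n+1$. By Lemma 5, $\varphi$ has a positive value, so $E_L$ is true.

Conversely, suppose that $E_L$ is true. Some assignment $\vec r$ gives $\varphi$ a value $T_n$, and $n$ is finite because $\kappa=\omega$. By (F1) and (A2), the assignment $[\vec r]_{\le n}$ gives it the same value. By Lemma 5, the associated classical structure satisfies $\varphi$.

By (A2), the relations of this structure depend on each argument $x\in V$ only through $[x]_{\le n}$. It is therefore the pullback of a structure whose second sort has $2n+3$ elements. By (6), $u\in L$. ∎

*Proof of Theorem 5.*

*Part 1.* Fix $(\mathsf P,E)$. In $\mathsf P^\circ$ and $E^+$, rewrite each $E_1\vee E_2$ of higher type as $\lambda\vec Z.(E_1\vec Z\vee E_2\vec Z)$, and do the same for $\wedge$. Then take $\beta$-normal forms, keeping the signature fixed. Call the results $\mathsf Q$ and $A$. These steps preserve denotations and do not depend on the input.

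There are no predicate quantifiers left, and all constants have order at most $k$. By the subformula property of normal forms, every subexpression of $\mathsf Q$ or $A$ has order at most $k$, and every variable has order less than $k$.

Let $S$ be the set of strings $u$ for which $w^+(A)=T_0$ with respect to $\mathsf Q\cup\mathcal D_u^\circ$. Apply Theorem 1 to $\mathsf P\cup\mathcal D_u$, and Theorem 2 to $\mathsf Q\cup\mathcal D_u^\circ$. They show that $S$ separates the true language from the false language.

Put $n=|u|+2$. If $\pi$ has order $j$, an element of $\mathbb B_\pi$ is a Boolean table with at most $\exp_{j-1}(n^{O(1)})$ entries, and $\mathbb B_\pi$ can be listed in time $\exp_j(n^{O(1)})$. So the ranges of all variables can be listed, and $\Phi$ can be evaluated, in time $\exp_{k-1}(n^{O(1)})$.

Each of the two nested increasing iterations that compute $W^+$ has at most one strict step per table entry. Hence $W^+$, $W^-$ and $w^+(A)$ can be computed within the same time bound, and $S$ is in $(k-1)$-EXPTIME.

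*Part 2.* The only language that separates $L$ from its complement is $L$. So part 1 gives the upper bound.

Conversely, let $S$ be in $(k-1)$-EXPTIME. By Theorem 3 of Charalambidis et al. (2019), there is a negation-free definitional Datalog program $\mathsf P_S$ of order $k$ such that `accept` holds in the two-valued minimum model of $\mathsf P_S\cup\mathcal D_u$ exactly when $u\in S$. By Charalambidis et al. (2015), this is equivalent to derivability of `accept` from the applicative ground instantiation.

We may add `a` and `b` to the signature if necessary. This does not affect derivability, since unused constants in a derivation can be replaced by an existing one.

In the minimum infinite-valued model of a definite propositional program, derivable atoms have value $T_0$ and all others have value $F_0$, as in the proof of Theorem 4. By our Theorem 3, `accept` therefore has value $T_0$ for $u\in S$ and $F_0$ for $u\notin S$.

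*Part 3.* Necessity follows from part 1 and Lemma 6.

For sufficiency, let $S$ in $(k-1)$-EXPTIME separate $L_1$ from $L_2$. Take $\mathsf P_S$ from part 2, and $E_{L_1},E_{L_2}$ from Lemma 7. The query $\Omega=\exists_oR\,(R\wedge\sim R)$ has value $0$. Put

$$E=\big(\mathtt{accept}\wedge(E_{L_1}\vee\Omega)\big)\ \vee\ \big(\sim\mathtt{accept}\wedge\sim(E_{L_2}\vee\Omega)\big).$$

If $u\in S$, then $E$ has the value of $E_{L_1}\vee\Omega$. It is true when $u\in L_1$ and undefined otherwise. If $u\notin S$, then $E$ has the value of $\sim(E_{L_2}\vee\Omega)$. It is false when $u\in L_2$ and undefined otherwise.

Since $L_1\subseteq S$ and $L_2\cap S=\emptyset$, the true and false languages of $(\mathsf P_S,E)$ are $L_1$ and $L_2$. ∎

## Appendix E Proofs of Theorem 6 and Corollary 3

We first recall the construction of Charalambidis et al. (2018), identifying their three truth values with $F_0$, $0$ and $T_0$. Predicate types denote Fitting-monotonic functions, which include the constant functions. Expressions are evaluated by the rules of Section 3, except that negation exchanges $F_0$ and $T_0$ and fixes $0$. Let $\Psi$ be the resulting consequence operator.

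An interpretation is identified with the pair $(x,y)$ of its sets of true and non-false entries. The well-founded model is reached from the everywhere undefined interpretation by repeatedly replacing $(x,y)$ with $(y^\downarrow,x^\uparrow)$, where:

- $y^\downarrow$ is the least fixed point of $z\mapsto\Psi(z,y)_1$, obtained by iteration from $\emptyset$ with unions at limits;
- $x^\uparrow$ is the least fixed point above $x$ of $z\mapsto\Psi(x,z)_2$.

At limit stages one takes the union of the first components and the intersection of the second. All pairs that arise are interpretations.

*Proof of Theorem 6.* Define $\mathcal R$, $\ell$ and $h$ as in Appendix B, with the three-valued domains on the left and the Boolean reading on the right.

The proof of Lemma 8 still applies. Its only special requirements are that $\mathbf0$ belong to each predicate domain, and that negation be antitone and fix $0$. Hence (4) holds for $\Psi$. The verification in Lemma 9, which uses only (1)–(4), then shows that $\Psi$, $\ell$ and $h$ satisfy conditions 1 and 2 of Lemma 3.

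We prove that every stage $I=(x,y)$ of the construction satisfies $\ell\le I\le h$. The upper bound says that $x\subseteq\{a:h(a)=T_0\}$, and the lower bound says that $y\supseteq\{a:\ell(a)=0\}$. Both hold initially and are preserved at limits.

Assume they hold for $(x,y)$. By condition 1 and induction, every iterate leading to $y^\downarrow$ satisfies the upper bound. The interpretation $I'=(x,x^\uparrow)$ satisfies $I'\le h$ and has the same false entries as $\Psi(I')$. Condition 2 therefore gives the lower bound for $x^\uparrow$. So $(y^\downarrow,x^\uparrow)$ satisfies both bounds.

The well-founded model is thus $\mathcal R$-related to $(W^+,W^-)$. As in the proof of Theorem 2, its true queries have $w^+(E)=T_0$ and its false queries have $w^+(E)=F_0$. Theorem 2 says the same of $M_{\mathsf P}$, so the two models cannot give opposite answers. ∎

*Proof of Corollary 3.* Choose an arithmetical formula $\theta(n,R)$ such that $\{n:\exists R\,\theta(n,R)\}$ is $\Sigma^1_1$-complete. The queries $\mathtt{phi}\,(\lambda R.\theta(n,R))$ would decide the complement of this set. That complement is not hyperarithmetical, which contradicts Corollary 2. ∎
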